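\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amssymb,amsfonts,amsmath}

\begin{document}

\title{When Does Existence of Weak Efficient Solutions Force Coercivity? A James Theorem for Set Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A James Theorem for Set Optimization}
\institute{}
\maketitle

\begin{abstract}
We determine when the Weierstrass theorem of set optimization has a converse. Suppose that a set-valued map on a subset of a Banach space is bounded from below and that each of its linear perturbations has a weakly efficient solution. Under a separability assumption on one of the two spaces, we prove that its colevel sets are relatively weakly compact if its values satisfy a growth condition and are approximately well-quasi-ordered. No continuity, convexity or closedness is required. In every nonreflexive space, these two conditions are also necessary for such a theorem to hold over a given family of values. The compactness theorems of James and Saint Raymond are the scalar case.
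\end{abstract}

\section{Introduction}
In the set approach to set-valued optimization, due to Kuroiwa \cite{K}, the values of the objective map are compared as sets; see \cite{KTZ} for an account. Existence theorems usually ask that some level or colevel set be relatively compact, and asymptotic analysis has been used to weaken this requirement; see \cite{HL}. Fakhar, Hajisharifi and Soltani \cite{FHS} proved theorems of both kinds for noncontinuous maps. Their work raises the question of how far coercivity can be dispensed with.

For scalar problems there is a definite answer: coercivity is indispensable if solvability is to survive linear perturbations. James \cite{J} proved that a subset of a Banach space on which every continuous linear functional attains its supremum is relatively weakly compact. Versions for functions were obtained in \cite{RS,OR}, and Saint Raymond \cite{SR} proved that a weakly lower semicontinuous function has weakly compact sublevel sets if all of its linear perturbations attain their infimum. See \cite{M} for a short proof, \cite{COP,O} for smaller sets of perturbations, and \cite{PT} for arbitrary functions on complete locally convex spaces. These are the closest results that we know. They do not answer the question for weak efficiency, even with two criteria. Indeed, a weakly efficient solution minimizes a scalarization that depends on the solution itself. To exclude all solutions, a single perturbation must defeat an infinite, and in general noncompact, family of scalar problems.

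The purpose of this paper is to answer the question for set optimization. In Section 3, we introduce two order conditions, $(G)$ and $(W)$, on the values of a map. In Section 4, we show how to treat simultaneously all the convex functions in a family that is compact only in a one-sided sense. Section 5 contains the two main results. The first says that, under $(G)$ and $(W)$, solvability of all linear perturbations forces coercivity; this gives a converse of the coercive theorem of \cite{FHS}. The second says that $(G)$ and $(W)$ characterize the families of values for which this implication holds. In particular, James's theorem extends to all bounded set-valued objectives in $\mathbb R^m$, whereas Saint Raymond's theorem fails already for two continuous convex criteria.

\section{Preliminaries and notation}
All vector spaces are real and $\mathbb N=\{1,2,\dots\}$. Throughout, $E$ is a Banach space with closed unit ball $B_E$ and dual $E^*$, and $K$ is a nonempty subset of $E$. The facts about Banach spaces that we use by name can be found in \cite{FHHMZ}. For a real function $f$ we write $[f\leq\lambda]$ for $\{x:f(x)\leq\lambda\}$, and similarly for other inequalities.

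Let $Y$ be a Hausdorff topological vector space, let $P\neq Y$ be a closed convex cone with nonempty interior, and fix $q\in\mathrm{int}P$. We write $y\preccurlyeq y'$ if $y'-y\in P$. For nonempty $A,B\subseteq Y$, put
$$A\leq^l B\iff B\subseteq A+P,\qquad A<^lB\iff B\subseteq A+\mathrm{int}P.$$
A set is $P$-bounded if it is contained in $tq+P$ for some $t\in\mathbb R$; since $q\in\mathrm{int}P$, this agrees with the usual definition. Every map $F:K\rightrightarrows Y$ has nonempty values, and $F(K)$ is their union.

\begin{definition}\cite{FHS,HL}
Let $F:K\rightrightarrows Y$, $z\in K$ and $\lambda\in\mathbb R$.
\begin{itemize}
\item[(i)] $z$ is a weakly $l$-efficient solution, $z\in l\mbox{-}WEff(F)$, if every $x\in K$ with $F(x)<^lF(z)$ satisfies $F(z)<^lF(x)$.
\item[(ii)] $z$ is a strict weakly $l$-efficient solution, $z\in l\mbox{-}SWEff(F)$, if $F(x)<^lF(z)$ fails for all $x\in K\setminus\{z\}$.
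\item[(iii)] $Colev_{<^l}(F,\lambda q):=\{x\in K:F(x)\nsubseteq\lambda q+\mathrm{int}P\}$.
\end{itemize}
\end{definition}
Clearly $l\mbox{-}SWEff(F)\subseteq l\mbox{-}WEff(F)$. For a nonempty $P$-bounded set $A$, let
$$\Psi(A):=\sup\{t:A\subseteq tq+P\}.$$
This is a real number, because $-q\notin P$. If $F$ has $P$-bounded values, then $\Psi_F(x):=\Psi(F(x))$ is the scalarization function of \cite{FHS}, and
\begin{equation}\label{colev}
[\Psi_F<\lambda]\subseteq Colev_{<^l}(F,\lambda q)\subseteq[\Psi_F\leq\lambda].
\end{equation}

We recall three notions from \cite{FHS}, taken here with respect to the weak topology. They are needed only in Corollary \ref{converse}.
\begin{itemize}
\item $F$ satisfies assumption $(A)$ if $y\mapsto\Psi(\{y\})$ attains its infimum on every value of $F$. In this case $\arg\min\Psi_F\subseteq l\mbox{-}SWEff(F)$, by \cite[Proposition 3.2]{FHS}.
\item $F$ is $q$-srgi if $\Psi_F$ is regular-global-inf, that is, every $x\in K$ with $\Psi_F(x)>\inf\Psi_F$ has a neighborhood $U$ in $K$ with $\inf_U\Psi_F>\inf\Psi_F$; see \cite[Proposition 4.2]{FHS}.
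\item $F$ satisfies the coercivity condition $q$-sgicc if $Colev_{<^l}(F,\lambda q)$ is relatively compact for some $\lambda>\inf\Psi_F$.
\end{itemize}

\begin{definition}
The tilt of $F$ by $s\in E^*$ is the map $F_s(x):=F(x)-s(x)q$. We call $F$ \emph{tilt-solvable} if $l\mbox{-}WEff(F_s)\neq\emptyset$ for every $s\in E^*$.
\end{definition}
Note that $\Psi_{F_s}=\Psi_F-s$. Tilt-solvability is weaker than solvability of $F-T$ for all continuous linear operators $T:E\to Y$.

Our first main result uses the following assumption on the spaces.

\medskip
{\bf Assumption $(S)$:} $Y$ is separable, or $B_{E^*}$ is weak$^*$ sequentially compact.
\medskip

It holds for every $E$ when $Y=\mathbb R^m$, and for every $Y$ when $E$ is separable.

\section{Two Order Conditions on the Values of a Set-Valued Map}
For nonempty $P$-bounded sets $A,B\subseteq Y$, define
$$e(A,B):=\inf\{t\in\mathbb R:B\leq^lA+tq\},\qquad\Phi(B):=e(\{0\},B).$$
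Up to notation, $e$ is the extension of the Gerstewitz function due to Hern\'andez and Rodr\'iguez-Mar\'in \cite{HR}. We have $\Psi(A)=-e(A,\{0\})$, and we put $\Phi_F(x):=\Phi(F(x))$. For instance, if $P=\mathbb R^m_+$ and $q=(1,\dots,1)$, then $\Psi(\{y\})=\min_iy_i$ and $\Phi(\{y\})=\max_iy_i$.

\begin{lemma}\label{excess}
Let $A,B,C$ be nonempty $P$-bounded sets and $\alpha,\beta\in\mathbb R$.
\begin{itemize}
\item[(i)] $e(A,B)\in\mathbb R$, and $B\leq^lA+tq$ for every $t>e(A,B)$. In particular, $e(A,B)<0$ implies $B<^lA$.
\item[(ii)] $e(A,A)=0$ and $e(A,C)\leq e(A,B)+e(B,C)$.
\item[(iii)] $e(A+\alpha q,B+\beta q)=e(A,B)+\beta-\alpha$.
\item[(iv)] $\max\{\Psi(B)-\Psi(A),\Phi(B)-\Phi(A)\}\leq e(A,B)\leq\Phi(B)-\Psi(A)$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider the set of those $t$ for which $A+tq\subseteq B+P$. With each of its elements it contains all larger numbers. It is nonempty, since $A$ is $P$-bounded and $tq\in B+P$ for large $t$. Each of its elements satisfies $\Psi(A)+t\geq\Psi(B)$. This gives (i) and $e(A,A)=0$. The triangle inequality follows from the transitivity of $\leq^l$, and (iii) is immediate. Part (iv) consists of three triangle inequalities in which one of the sets is $\{0\}$.
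\qed
\end{proof}

The next proposition is all that we need to know about a solution.
\begin{proposition}\label{necessary}
Let $F$ have $P$-bounded values, let $s\in E^*$ and let $z\in l\mbox{-}WEff(F_s)$. Then, for every $x\in K$,
\begin{align}
s(x)-e(F(z),F(x))&\leq s(z),\label{opt1}\\
s(x)-\Phi_F(x)&\leq s(z)-\Psi_F(z).\label{opt2}
\end{align}
\end{proposition}
\begin{proof}
If (\ref{opt1}) fails, then $e(F_s(z),F_s(x))<0$, so $F_s(x)<^lF_s(z)$. Efficiency gives $F_s(z)<^lF_s(x)$, hence $e(F_s(x),F_s(z))\leq0$. The triangle inequality now yields $e(F_s(z),F_s(z))<0$, which is impossible. Inequality (\ref{opt2}) follows from (\ref{opt1}) and Lemma \ref{excess}(iv).
\qed
\end{proof}

\begin{definition}
A nonempty family $\mathcal A$ of nonempty subsets of $Y$ is \emph{admissible} if its union is $P$-bounded. For such a family, consider the following conditions.
\begin{itemize}
\item[$(G)$] There are $a>0$ and $b\in\mathbb R$ such that $\Phi(A)\leq a\Psi(A)+b$ for all $A\in\mathcal A$.
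\item[$(W)$] For every sequence $(A_n)$ in $\mathcal A$ with $\sup_n\Psi(A_n)<+\infty$ and every $\varepsilon>0$, there are $n<k$ such that $A_k\leq^lA_n+\varepsilon q$.
\end{itemize}
\end{definition}
Both conditions pass to subfamilies and are unchanged when all members are translated by the same multiple of $q$. Condition $(W)$ is an approximate form of the definition of a well-quasi-order \cite{Kr}, applied to the reverse of $\leq^l$.

\begin{proposition}\label{suffW}
An admissible family $\mathcal A$ satisfies $(W)$ in each of the following cases.
\begin{itemize}
\item[(i)] $Y=\mathbb R^m$, and $\bigcup\{A\in\mathcal A:\Psi(A)\leq\lambda\}$ is bounded for each $\lambda\in\mathbb R$.
\item[(ii)] $Y$ is the space $c$ of convergent sequences with its usual cone, $q=(1,1,\dots)$, $(G)$ holds, and every member of $\mathcal A$ is a singleton $\{y\}$ with $y_1\leq y_2\leq\cdots$.
\end{itemize}
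\end{proposition}
\begin{proof}
Let $(A_n)$ and $\varepsilon$ be as in $(W)$.

(i) Choose $\eta>0$ with $\eta B_{\mathbb R^m}\subseteq\varepsilon q-P$, and cover $\bigcup_nA_n$ by finitely many sets of diameter at most $\eta$. For some $n<k$, the sets $A_n$ and $A_k$ meet the same members of the cover. Then $A_n+\varepsilon q\subseteq A_k+P$.

(ii) Write $A_n=\{y^n\}$. By admissibility and $(G)$, all the numbers $y^n_i$ lie in $[-N\varepsilon,N\varepsilon)$ for some $N\in\mathbb N$. For integers $|j|\leq N$, let
$$T_j(n):=\inf\{i:y^n_i\geq j\varepsilon\}\in\mathbb N\cup\{+\infty\}.$$
Along a subsequence, each of these finitely many sequences $T_j$ is nondecreasing. Take $n<k$ in this subsequence. If $j\varepsilon\leq y^k_i<(j+1)\varepsilon$, then $T_j(n)\leq T_j(k)\leq i$, so $y^n_i\geq j\varepsilon$. Hence $y^k\preccurlyeq y^n+\varepsilon q$.
\qed
\end{proof}

The following example shows that the two conditions are independent and that $(W)$ is one-sided.
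\begin{example}\label{families}
In (i) and (ii), let $Y=\mathbb R^2$, $P=\mathbb R^2_+$ and $q=(1,1)$.
\begin{itemize}
\item[(i)] The singletons $\{(n^2,n)\}$, $n\in\mathbb N$, satisfy $(W)$ but not $(G)$.
\item[(ii)] For $A_n=\{(1,1),(n,0)\}$ we have $\Psi(A_n)=0$, $\Phi(A_n)=1$ and $e(A_n,A_k)=1$ whenever $n<k$. So these sets satisfy $(G)$ but not $(W)$.
\item[(iii)] In $c$, let $y^n=(0,\dots,0,1,1,\dots)$, with $n$ zeros. The singletons $\{y^n\}$ satisfy $(G)$ and $(W)$, although their mutual distances equal $1$. The singletons $\{q-y^n\}$ do not satisfy $(W)$.
\end{itemize}
\end{example}

\section{Almost Decreasing Families of Convex Functions}
In this section we study the counterpart of $(W)$ for real functions.
\begin{definition}
A family $\mathcal U$ of real functions on a set $T$ is \emph{almost decreasing} if, for every sequence $(u_n)$ in $\mathcal U$ and every $\varepsilon>0$, there are $n<k$ with $u_k\leq u_n+\varepsilon$ on $T$.
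\end{definition}
A finite union of almost decreasing families is almost decreasing.

\begin{lemma}\label{onesided}
Let $T$ be countable, let $\mathcal U\subseteq\mathbb R^T$ be almost decreasing, and let $\overline{\mathcal U}$ be its closure in the product topology.
\begin{itemize}
\item[(i)] For $u\in\overline{\mathcal U}$ and $\varepsilon>0$, there is an open set $O\ni u$ such that $v\geq u-\varepsilon$ on $T$ for every $v\in O\cap\overline{\mathcal U}$.
\item[(ii)] Every subset of $\overline{\mathcal U}$ has a countable subset that is dense in it for uniform convergence on $T$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) It suffices to treat $v\in O\cap\mathcal U$, because these functions are dense in $O\cap\overline{\mathcal U}$. If no $O$ works, there are $v_n\in\mathcal U$ and $t_n\in T$ such that $v_n\to u$ pointwise and $v_n(t_n)+\varepsilon<u(t_n)$. For each $n$ we then have $v_n(t_n)+\varepsilon<v_k(t_n)$ for all large $k$. Along a subsequence this holds for all $n<k$, contrary to the hypothesis.

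(ii) Fix $\varepsilon>0$ and a countable base of $\mathbb R^T$. For each $u\in\overline{\mathcal U}$, choose a member $O_u$ of the base as in (i). If $O_u=O_v$, then $|u-v|\leq\varepsilon$ on $T$. So every subset of $\overline{\mathcal U}$ splits into countably many pieces of uniform diameter at most $\varepsilon$. Select a point of each piece, for $\varepsilon=1,\frac12,\frac13,\dots$.
\qed
\end{proof}

\begin{corollary}\label{separable}
Let $Y$ be separable, and let $\mathcal A$ be an admissible family that satisfies $(W)$ and on which $\Psi$ is bounded. Then there is a countable $\mathcal A_0\subseteq\mathcal A$ such that, for every $A\in\mathcal A$ and $\varepsilon>0$, some $B\in\mathcal A_0$ satisfies $e(A,B)\leq\varepsilon$ and $e(B,A)\leq\varepsilon$.
\end{corollary}
\begin{proof}
Put $u_A(y):=e(\{y\},A)$. By the triangle inequality, these functions form an almost decreasing family, and $|u_A(y)-u_A(y')|\leq\varepsilon$ whenever $-\varepsilon q\preccurlyeq y-y'\preccurlyeq\varepsilon q$. In particular, they are continuous. Let $T$ be a countable dense subset of $Y$. If $u_B\leq u_A+\varepsilon$ on $T$, the same holds on $Y$. Since $u_A\leq0$ on $A$, we get $u_B\leq\varepsilon$ on $A$, and so $e(A,B)\leq\varepsilon$. Now apply Lemma \ref{onesided}(ii).
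\qed
\end{proof}

For a sequence $\mathbf g=(g_n)$ in $B_{E^*}$, let $C_n(\mathbf g)$ be the norm closed convex hull of $\{g_k:k\geq n\}$, and let $Q(\mathbf g)$ be the intersection of the weak$^*$ closures of the sets $C_n(\mathbf g)$. We omit $\mathbf g$ when it is clear. The set $Q$ is nonempty, and
\begin{equation}\label{between}
\liminf_ng_n(x)\leq h(x)\leq\limsup_ng_n(x)\qquad(h\in Q,\ x\in E).
\end{equation}
We call $\mathbf g'$ a \emph{refinement} of $\mathbf g$ if $g'_n\in C_n(\mathbf g)$ for all $n$. Subsequences are refinements, and refining can only shrink $C_n$ and $Q$. If $\mathbf g^{j+1}$ refines $\mathbf g^j$ for each $j$, the diagonal sequence $\mathbf d=(g^n_n)$ satisfies
\begin{equation}\label{diagonal}
C_n(\mathbf d)\subseteq C_n(\mathbf g^j)\quad(n\geq j),\qquad Q(\mathbf d)\subseteq Q(\mathbf g^j).
\end{equation}
In the rest of this section, $Z$ is a separable closed subspace of $E^*$ and $\mathbf g$ is a sequence in $B_Z$. The next lemma is a form of an argument of Pryce \cite{P}.

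\begin{lemma}\label{pryce}
Let $\mathcal V$ be a countable family of functions on $E^*$, each of the form $p(s)=\sup_{x\in B}(s(x)-\varphi(x))$ for some nonempty bounded $B\subseteq E$ and some $\varphi:B\to\mathbb R$ that is bounded from below. Then $\mathbf g$ has a subsequence for which $h\mapsto p(s-rh)$ is constant on $Q$ whenever $p\in\mathcal V$, $s\in Z$ and $r\geq0$.
\end{lemma}
\begin{proof}
Fix $p,s,r$ and $\varepsilon>0$, and let $\beta:=\sup_{h\in Q}p(s-rh)$. Choose $h\in Q$ and $x\in B$ with $s(x)-rh(x)-\varphi(x)>\beta-\varepsilon$. Take a subsequence $\mathbf g'$ along which $g_n(x)$ tends to $\liminf_ng_n(x)$. By (\ref{between}), every $h'\in Q(\mathbf g')$ satisfies $h'(x)\leq h(x)$, and therefore
$$\beta-\varepsilon<p(s-rh')\leq\beta.$$
Repeat this for all $p\in\mathcal V$, all $s$ in a countable dense subset of $Z$, and all rational $r\geq0$ and $\varepsilon>0$. The diagonal subsequence has the required property, by (\ref{diagonal}) and because each $p$ is Lipschitz.
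\qed
\end{proof}

In the classical proofs of James's theorem \cite{J,P}, each new functional is chosen to nearly minimize one convex function over a set $C_n$. In general no such choice serves a whole almost decreasing family. The following proposition, which is the key to the first main result, shows that the errors can nevertheless be made uniformly small on average.

\begin{proposition}\label{average}
Let $R>0$. For each $m\in\mathbb N$, let $\mathcal U_m$ be an almost decreasing, equi-Lipschitz family of convex functions on $Z$ such that $\{u(0):u\in\mathcal U_m\}$ is bounded. Then $\mathbf g$ has a refinement, again denoted by $(g_n)$, with the following property. Put $S_n:=R\,\mathrm{co}\{0,g_1,\dots,g_{n-1}\}$ and
$$D_n(u):=\sup\{u(s+rg_n)-u(s+rg):s\in S_n,\ 0\leq r\leq R,\ g\in C_n\}\geq0.$$
For all $M,N\in\mathbb N$ and $\varepsilon>0$, there are $N'>N$ and numbers $\beta_n\geq0$, $N\leq n<N'$, with sum $1$, such that
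$$\sum_{N\leq n<N'}\beta_nD_n(u)\leq\varepsilon\qquad\mbox{for all }u\in\mathcal U_1\cup\dots\cup\mathcal U_M.$$
\end{proposition}
\begin{proof}
Let $\mathcal K_M$ be the closure of $\mathcal U_1\cup\dots\cup\mathcal U_M$ for pointwise convergence on $Z$. It is a compact, equi-Lipschitz set of convex functions. Fix a countable dense set $T\subseteq Z$. On $\mathcal K_M$, the topologies of pointwise convergence on $T$ and of uniform convergence on compact subsets of $Z$ coincide, and an inequality $v\geq u-\varepsilon$ on $T$ extends to $Z$. So Lemma \ref{onesided} applies to $\mathcal K_M$. In particular, there is a sequence $(u_j)$ in $\bigcup_M\mathcal K_M$ that is dense in this union for uniform convergence on $Z$. (If the union is empty, there is nothing to prove.)

\emph{Step 1: a refinement for which $D_n\to0$ pointwise.} Let $\omega_n(u,s,r)$ be the oscillation on $C_n$ of the convex function $\gamma(g):=u(s+rg)$. For fixed $u,s,r$, the numbers $\inf_{C_n}\gamma$ increase to a finite limit $\tau$. Choose $g'_n\in C_n$ with $\gamma(g'_n)\leq\tau+1/n$. By convexity and continuity,
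$$\inf_{C_n(\mathbf g)}\gamma\leq\gamma\leq\tau+\frac1n\quad\mbox{on }C_n(\mathbf g').$$
Thus $\omega_n(u,s,r)\to0$ for the refinement $\mathbf g'$. By (\ref{diagonal}), one refinement achieves this for all $u=u_j$, all $s\in T$ and all rational $r\in[0,R]$. For each $j$ the functions $\omega_n(u_j,\cdot,\cdot)$ are equi-Lipschitz, so they tend to $0$ uniformly on compact subsets of $Z\times[0,R]$.

We can therefore choose $n_1<n_2<\cdots$ inductively so that $\omega_{n_k}(u_j,s,r)\leq1/k$ whenever
$$j\leq k,\qquad s\in R\,\mathrm{co}\{0,g_{n_1},\dots,g_{n_{k-1}}\},\qquad0\leq r\leq R.$$
The sequence $(g_{n_k})$ is our final refinement. For it, $D_k(u_j)\leq1/k$ when $j\leq k$. Since $|D_n(u)-D_n(v)|\leq2\sup_Z|u-v|$, it follows that $D_n(u)\to0$ for every $u\in\bigcup_M\mathcal K_M$.

\emph{Step 2: $D_n$ is continuous on $\mathcal K_M$.} It is lower semicontinuous, being a supremum of continuous functions. Let $u\in\mathcal K_M$ and $\varepsilon>0$. For all $v$ in a neighborhood of $u$ in $\mathcal K_M$, we have $v\leq u+\varepsilon$ on the compact set $S_n+[0,R]g_n$ and, by Lemma \ref{onesided}(i), $v\geq u-\varepsilon$ on the whole of $Z$. For such $v$ we get $D_n(v)\leq D_n(u)+2\varepsilon$.

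\emph{Step 3: averaging.} If $\ell$ is a common Lipschitz constant for $\mathcal K_M$, then $0\leq D_n\leq2R\ell$ on $\mathcal K_M$. By Steps 1 and 2, the Riesz representation theorem and dominated convergence, $(D_n)$ tends weakly to $0$ in $C(\mathcal K_M)$. Mazur's theorem gives a convex combination of $\{D_n:n\geq N\}$ of norm at most $\varepsilon$.
\qed
\end{proof}

\section{Necessity of Coercivity for the Existence of Weakly $l$-Efficient Solutions}
We can now prove the first main result.

\begin{theorem}\label{main}
Assume $(S)$, and let $\mathcal A$ be an admissible family that satisfies $(G)$ and $(W)$. Let $F:K\rightrightarrows Y$ be tilt-solvable, with $F(x)\in\mathcal A$ for all $x\in K$. Then $Colev_{<^l}(F_s,\lambda q)$ is relatively weakly compact in $E$ for every $s\in E^*$ and every $\lambda\in\mathbb R$.
\end{theorem}
\begin{proof}
After adding a constant multiple of $q$ to $F$ and enlarging $a$, we may assume that
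$$1\leq\Psi_F\leq\Phi_F\leq a\Psi_F\quad\mbox{on }K.$$

\emph{Step 1: growth of $\Psi_F$.} By (\ref{opt2}), $\kappa(s):=\sup_K(s-a\Psi_F)$ is finite for every $s\in E^*$. For $M\in\mathbb N$, put
$$V_M:=\{0\}\cup\Big\{\frac{x}{\Psi_F(x)}:x\in K,\ \Psi_F(x)\geq M\Big\},\qquad w_M(s):=\sup_{V_M}s.$$
For every $t>0$ we have $0\leq w_M(s)\leq a/t+|\kappa(ts)|/(tM)$. Hence
\begin{equation}\label{wM}
\lim_{M\to\infty}w_M(s)=0\qquad(s\in E^*).
\end{equation}
Also, $V_1$ is weakly bounded, hence bounded. So there is $L>0$ with
\begin{equation}\label{linear}
\|x\|\leq L\Psi_F(x)\qquad(x\in K).
\end{equation}
Moreover, $\Psi_F-2s\geq-\kappa(2as)/a$, and consequently
$$[\Psi_F-s\leq\lambda]\subseteq[\Psi_F\leq2\lambda+\kappa(2as)/a].$$
By (\ref{colev}), it is enough to prove that all sublevel sets of $\Psi_F$ are relatively weakly compact. Suppose that the bounded set $[\Psi_F\leq\lambda]$ is not. We construct a tilt without solutions.

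\emph{Step 2: a sequence of functionals.} By the Eberlein--\v Smulian theorem, $[\Psi_F\leq\lambda]$ contains a sequence $(x_j)$ with no weak cluster point in $E$. Let $E_0$ be its closed linear span and let $\xi\in E_0^{**}\setminus E_0$ be one of its weak$^*$ cluster points. Some element of $B_{E_0^{***}}$ vanishes on $E_0$ and takes a value $2\delta>0$ at $\xi$. By the theorems of Goldstine and Hahn--Banach, there are $g_n\in B_{E^*}$ such that
$$\xi(g_n|_{E_0})\geq\delta,\qquad|g_n(x_j)|\leq1/n\quad(j\leq n).$$
Every $g\in C_1$ satisfies $\sup_jg(x_j)\geq\delta$, and every $h\in Q$ vanishes at all the points $x_j$. Put $R:=(a\lambda+1)/\delta$. Since $\Phi_F(x_j)\leq a\lambda$, we obtain
\begin{equation}\label{large}
\sup_K\big(R(g-h)-\Phi_F\big)\geq1\qquad(g\in C_1,\ h\in Q).
\end{equation}
This remains true for every refinement of $(g_n)$. Let $Z$ be the closed linear span of $(g_n)$; it stays fixed from now on.

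\emph{Step 3: the scalar problems.} For $m\in\mathbb N$, let $H_m:=[m\leq\Psi_F<m+1]$. These sets partition $K$. For $z\in H_m$, define
$$p_z(s):=\sup_{x\in H_m}\big(s(x)-e(F(z),F(x))\big)\qquad(s\in E^*).$$
By Lemma \ref{excess}, $e(F(z),F(x))\geq-1$ for $x\in H_m$, and
\begin{equation}\label{pz}
p_z(s)\geq s(z),\qquad0\leq p_z(0)\leq1,\qquad p_{z'}\leq p_z+e(F(z),F(z'))
\end{equation}
for $z,z'\in H_m$. The function $p_z$ is convex and, by (\ref{linear}), Lipschitz with constant $L(m+1)$. By $(W)$ and (\ref{pz}), the family $\{p_z:z\in H_m\}$ is almost decreasing.

We claim that, after passing to a subsequence of $(g_n)$,
\begin{equation}\label{independent}
p_z(s-rh)\mbox{ and }w_M(s-rh)\mbox{ do not depend on }h\in Q,
\end{equation}
for all $z\in K$, $M\in\mathbb N$, $s\in Z$ and $r\geq0$. If $B_{E^*}$ is weak$^*$ sequentially compact, take a weak$^*$ convergent subsequence; then $Q$ is a singleton. If $Y$ is separable, apply Corollary \ref{separable} to each nonempty family $\{F(z):z\in H_m\}$. In view of (\ref{pz}), we obtain countably many of the functions $p_z$ that approximate all the others uniformly on $E^*$. Lemma \ref{pryce}, applied to these functions and to the $w_M$, proves the claim.

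Put $u_z(s):=p_z(s-Rh)$ for $s\in Z$, where $h\in Q$ is arbitrary. The families $\mathcal U_m:=\{u_z:z\in H_m\}$ satisfy the hypotheses of Proposition \ref{average}. Replace $(g_n)$ by the refinement given there. Properties (\ref{large}) and (\ref{independent}) and the formula for $u_z$ remain valid.

\emph{Step 4: construction of the tilt.} Fix numbers $0<\mu_k\leq1/(4L)$ with $\sum_{k\geq1}\mu_k=R$, and put $\rho_k:=\sum_{j\geq k}\mu_j$. We choose integers $1=M_1<M_2<\cdots$ and $1=N_1<N_2<\cdots$ and numbers $\alpha_n\geq0$ such that, with $I_k:=\{n:N_k\leq n<N_{k+1}\}$, we have $\sum_{n\in I_k}\alpha_n=\mu_k$ and
\begin{align}
\sum_{n<N_k}\alpha_n(g_n-h)(z)&\leq\frac{\Psi_F(z)}2&&\mbox{if }\Psi_F(z)\geq M_k,\ h\in Q,\label{head}\\
\sum_{n\in I_k}\alpha_nD_n(u_z)&\leq\frac{\rho_{k+1}^2}{2^{k+1}R}&&\mbox{if }\Psi_F(z)<M_k.\label{block}
\end{align}
For $k=1$, (\ref{head}) is trivial. For $k\geq2$, once $N_k$ and the $\alpha_n$ with $n<N_k$ are known, (\ref{wM}) and (\ref{independent}) provide $M_k>M_{k-1}$ such that
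$$w_{M_k}\Big(\sum_{n<N_k}\alpha_n(g_n-h)\Big)\leq\frac12\qquad\mbox{for all }h\in Q.$$
This is (\ref{head}). Once $M_k$ is known, Proposition \ref{average} provides $N_{k+1}$ and weights $\alpha_n=\mu_k\beta_n$, $n\in I_k$, that satisfy (\ref{block}).

Now set
$$r_n:=\sum_{i\geq n}\alpha_i\in(0,R],\qquad\bar g_n:=\frac1{r_n}\sum_{i\geq n}\alpha_ig_i\in C_n,\qquad s_n:=\sum_{i<n}\alpha_ig_i\in S_n.$$
Let $h$ be a weak$^*$ cluster point of $(\bar g_n)$. Then $h\in Q$. Define
$$s:=R(\bar g_1-h)=\sum_{n\geq1}\alpha_n(g_n-h).$$

\emph{Step 5: $F_s$ has no solution.} Suppose that $z\in l\mbox{-}WEff(F_s)$. By (\ref{opt2}) and (\ref{large}), $s(z)\geq\Psi_F(z)+1$. Choose $k$ with $M_k\leq\Psi_F(z)<M_{k+1}$, and let $N:=N_{k+1}$. By (\ref{linear}),
$$\sum_{n\in I_k}\alpha_n(g_n-h)(z)\leq2\mu_k\|z\|\leq\frac{\Psi_F(z)}2.$$
Together with (\ref{head}), this gives $r_N(\bar g_N-h)(z)\geq s(z)-\Psi_F(z)\geq1$. Thus
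\begin{equation}\label{start}
(\bar g_N-h)(z)\geq\frac1R.
\end{equation}
For every $n$ we have $s=s_n+r_n\bar g_n-Rh$. Hence (\ref{opt1}) and (\ref{pz}) give
\begin{align*}
u_z(s_n+r_n\bar g_n)&=p_z(s)\leq(s_n+r_n\bar g_n-Rh)(z),\\
u_z(s_n+r_ng_n)&\geq(s_n+r_ng_n-Rh)(z).
\end{align*}
Subtracting, we get $r_n(g_n-\bar g_n)(z)\leq D_n(u_z)$. The definition of $\bar g_n$ yields $r_{n+1}(\bar g_n-\bar g_{n+1})=\alpha_n(g_n-\bar g_n)$. For $n\in I_j$ we have $r_n\geq r_{n+1}\geq\rho_{j+1}$, and so
$$(\bar g_n-\bar g_{n+1})(z)\leq\frac{\alpha_nD_n(u_z)}{\rho_{j+1}^2}.$$
The right-hand sides are nonnegative, and $\Psi_F(z)<M_j$ for all $j\geq k+1$. Therefore (\ref{block}) implies, for every $n\geq N$,
$$(\bar g_N-\bar g_n)(z)\leq\sum_{j\geq k+1}\frac1{2^{j+1}R}\leq\frac1{2R}.$$
By (\ref{start}), $\bar g_n(z)\geq h(z)+1/(2R)$ for all $n\geq N$. This is impossible, since $h(z)$ is a cluster point of $(\bar g_n(z))$. Hence $l\mbox{-}WEff(F_s)=\emptyset$, contrary to tilt-solvability.
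\qed
\end{proof}

\begin{remark}
For $Y=\mathbb R$, $P=\mathbb R_+$ and $q=1$, we have $\Psi(A)=\Phi(A)=\inf A$, so every admissible family satisfies $(G)$ and $(W)$. Taking $F(x)=\{f(x)\}$ on the domain of a function $f$, we recover \cite[Theorem 2.4]{SR}. Taking $f$ constant, we recover James's theorem in Banach spaces. Neither theorem was used in the proof.
\end{remark}

Next we show that the hypotheses on $\mathcal A$ cannot be weakened.
\begin{definition}
An admissible family $\mathcal A$ has the \emph{James property on $E$} if, for every nonempty $K\subseteq E$ and every tilt-solvable $F:K\rightrightarrows Y$ with values in $\mathcal A$, all the sets $Colev_{<^l}(F,\lambda q)$ are relatively weakly compact.
\end{definition}
The following characterization is the second main result.

\begin{theorem}\label{characterization}
Let $E$ be nonreflexive and let $\mathcal A$ be admissible. If $\mathcal A$ has the James property on $E$, then it satisfies $(G)$ and $(W)$. Consequently, under assumption $(S)$, $\mathcal A$ has the James property on $E$ if and only if it satisfies $(G)$ and $(W)$.
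\end{theorem}
\begin{proof}
By Theorem \ref{main}, only the first assertion needs proof. We use the following observation.

\smallskip
$(*)$ If, for some $x_0\in K$, the map $F_s$ takes only finitely many values on $\{x\in K:F_s(x)\leq^lF_s(x_0)\}$, then $l\mbox{-}WEff(F_s)\neq\emptyset$.
\smallskip

Indeed, let $F_s(z)$ be minimal for the preorder $\leq^l$ among these values. If $F_s(x)<^lF_s(z)$, then minimality gives $F_s(z)\leq^lF_s(x)<^lF_s(z)\leq^lF_s(x)$, so $F_s(z)<^lF_s(x)$.

We may assume that $\Psi\geq1$ on $\mathcal A$. Since $E$ is nonreflexive, $B_E$ contains a sequence $(x_n)_{n\geq1}$ of distinct points with no weak cluster point.

\emph{Suppose that $(W)$ fails.} There are $A_n\in\mathcal A$, $\lambda>\sup_n\Psi(A_n)$ and $\varepsilon>0$ such that $A_k\leq^lA_n+\varepsilon q$ holds for no $n<k$. Put $K:=\{x_n:n\in\mathbb N\}$ and $F(x_n):=A_n$. Given $s\in E^*$, choose $n$ with $s(x_n)>\sup_Ks-\varepsilon$. If $F_s(x_k)\leq^lF_s(x_n)$, then
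$$A_k\leq^lA_n+(s(x_k)-s(x_n))q\leq^lA_n+\varepsilon q,$$
and so $k\leq n$. By $(*)$, $F$ is tilt-solvable. But $Colev_{<^l}(F,\lambda q)=K$ is not relatively weakly compact.

\emph{Suppose that $(G)$ fails.} There are $A_n\in\mathcal A$ with $\Phi(A_n)/\Psi(A_n)\to+\infty$. Put $t_n:=\sqrt{\Phi(A_n)\Psi(A_n)}$. Then
$$t_n/\Psi(A_n)\to+\infty,\qquad\Phi(A_n)/t_n\to+\infty,$$
and we may assume that $1<t_1<t_2<\cdots$. The closed linear span $E_0$ of $(x_n)$ is separable and nonreflexive. Let $(v_n)$ be dense in its unit sphere, and define
$$K:=B_{E_0}\cup\{t_nv_n:n\in\mathbb N\},\qquad F:=A_1\mbox{ on }B_{E_0},\qquad F(t_nv_n):=A_n.$$
Let $s\in E^*$. We have $\Phi(F_s(t_nv_n))\geq\Phi(A_n)-\|s\|t_n\to+\infty$. Hence, by Lemma \ref{excess}(iv), for each $x_0\in K$ only finitely many $n$ satisfy $F_s(t_nv_n)\leq^lF_s(x_0)$.

If $s$ vanishes on $E_0$, then $F_s$ is constant on $B_{E_0}$, and $(*)$ applies. Otherwise, $s(v_n)\geq\frac12\|s|_{E_0}\|$ for infinitely many $n$. So there is $n$ with
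$$\Psi(A_n)-t_ns(v_n)<\Psi(A_1)-\|s\|.$$
For $x_0:=t_nv_n$, Lemma \ref{excess}(iv) shows that no $x\in B_{E_0}$ satisfies $F_s(x)\leq^lF_s(x_0)$, and $(*)$ applies again. Thus $F$ is tilt-solvable. But $Colev_{<^l}(F,\lambda q)$ contains $B_{E_0}$ when $\lambda>\Psi(A_1)$, so it is not relatively weakly compact.
\qed
\end{proof}

\begin{remark}
In both constructions $K$ is norm closed and $F$ is locally constant. The failure of the James property is therefore caused by the order structure of the values, and not by a lack of continuity.
\end{remark}

Theorem \ref{main} turns the coercive existence result \cite[Proposition 5.2]{FHS} into an equivalence.
\begin{corollary}\label{converse}
Assume $(S)$. Let $K$ be weakly closed, and let the values of $F$ form an admissible family that satisfies $(G)$ and $(W)$. Suppose that $F$ satisfies assumption $(A)$ and that every $F_s$ is $q$-srgi; the latter holds, for example, if $\Psi_F$ is weakly lower semicontinuous. Then the following are equivalent.
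\begin{itemize}
\item[(i)] $l\mbox{-}WEff(F_s)\neq\emptyset$ for every $s\in E^*$.
\item[(ii)] $F_s$ satisfies $q$-sgicc for every $s\in E^*$.
\item[(iii)] $\Psi_F-s$ attains its infimum for every $s\in E^*$.
\item[(iv)] $l\mbox{-}SWEff(F_s)\neq\emptyset$ for every $s\in E^*$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem \ref{main} shows that (i) implies (ii). Under (ii), a minimizing sequence for $\Psi_F-s$ has a weak cluster point in $K$, by (\ref{colev}). This point is a minimizer, because $\Psi_F-s$ is regular-global-inf. So (iii) holds. Each $F_s$ inherits assumption $(A)$, hence (iii) implies (iv). Finally, (iv) implies (i).
\qed
\end{proof}
For a single problem, $\arg\min\Psi_F$ may be a small part of the solution set; see \cite[Example 3.1]{FHS}. Corollary \ref{converse} shows that this one scalarization nevertheless decides whether all tilts are solvable.

For bounded objectives, our results take the following form.
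\begin{corollary}\label{bounded}
\begin{itemize}
\item[(i)] Let $E$ be any Banach space, and let $F:K\rightrightarrows\mathbb R^m$ be tilt-solvable with $F(K)$ bounded. Then $K$ is relatively weakly compact.
\item[(ii)] Let $E$ be nonreflexive and let $P$ be pointed. The family of all singletons $\{y\}$ with $0\preccurlyeq y\preccurlyeq q$ has the James property on $E$ if and only if $Y$ is finite dimensional.
\end{itemize}
\end{corollary}
\begin{proof}
(i) The functions $\Psi_F$ and $\Phi_F$ are bounded, so $(G)$ holds and $K$ is a colevel set. Apply Proposition \ref{suffW}(i) and Theorem \ref{main}.

(ii) The formula $\|y\|_q:=\inf\{t\geq0:-tq\preccurlyeq y\preccurlyeq tq\}$ defines a norm on $Y$. If $Y$ is finite dimensional, the order interval is bounded and (i) applies. Otherwise, Riesz's lemma gives $y_n\in Y$ with $\|y_n\|_q\leq\frac12$ and $\|y_n-y_k\|_q>\frac14$ for $n\neq k$. For each pair $n<k$, one of the inequalities $\pm(y_k-y_n)\preccurlyeq\frac14q$ fails. By Ramsey's theorem, the same one fails for all pairs from a subsequence. Hence one of the two sequences $(\frac12q\pm y_n)$ has a subsequence that violates $(W)$, and Theorem \ref{characterization} applies.
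\qed
\end{proof}
In (i), it is not enough that $\{0\}\leq^lF(x)\leq^l\{q\}$ for all $x$, even when each value consists of two points of the plane. This follows from Example \ref{families}(ii) and Theorem \ref{characterization}.

The next corollary concerns real-valued criteria.
\begin{corollary}\label{criteria}
Let $E$ be any Banach space, $a>0$ and $b\in\mathbb R$. Let $f_i:K\to\mathbb R$, $i\in I$, be bounded from below, with $f_i\leq af_j+b$ for all $i,j\in I$. Assume one of the following.
\begin{itemize}
\item[(i)] $I$ is finite, and $(f_i-s)_{i\in I}$ has a weak Pareto minimizer for every $s\in E^*$.
\item[(ii)] $I=\mathbb N$, $f_1\leq f_2\leq\cdots$, and for every $s\in E^*$ at least one of the functions $f_i-s$ attains its infimum.
\end{itemize}
Then all sublevel sets of all the $f_i$ are relatively weakly compact. In particular, if $K$ has an interior point, then $E$ is reflexive.
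\end{corollary}
\begin{proof}
Put $F(x):=\{(f_i(x))_{i\in I}\}$, in $\mathbb R^I$ or in $c$, with the usual cone and $q=(1,1,\dots)$. Then $\Psi_F=\inf_if_i$ and $\Phi_F=\sup_if_i$, so the values form an admissible family that satisfies $(G)$. Condition $(W)$ follows from Proposition \ref{suffW}. A minimizer of some $f_i-s$ is weakly efficient for $F_s$, so $F$ is tilt-solvable in both cases. Apply Theorem \ref{main}. The last assertion follows from Baire's theorem, since $K$ is covered by countably many weakly compact sets.
\qed
\end{proof}
Part (ii) is false for decreasing sequences. On the unit vector basis $K=\{e_n:n\in\mathbb N\}$ of $\ell^1$, let $f_i(e_n)=0$ for $n\leq i$ and $f_i(e_n)=1$ for $n>i$. Then $f_i-s$ attains its infimum whenever $s(e_i)>\sup_Ks-1$.

Our last example shows that convexity cannot replace the comparability of the criteria in Corollary \ref{criteria}(i).
\begin{example}
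Let $E$ be any separable nonreflexive Banach space, and let $(v_n)$ be dense in its unit sphere. For $s\in E^*$ and $x\in E$, define
$$p(s):=\max\Big\{\|s\|^2,\ \sup_n\big(8n\,s(v_n)-n^2\big)\Big\},\qquad f(x):=\sup_{s\in E^*}\big(s(x)-p(s)\big).$$
Since $\|s\|^2\leq p(s)\leq16\|s\|^2$, we have $\|x\|^2/64\leq f(x)\leq\|x\|^2/4$. So $f$ is convex and continuous. Also, $f(8kv_k)\leq k^2$ for all $k$. Let $K=E$, $P=\mathbb R^2_+$, $q=(1,1)$ and $F(x):=\{(f(x),0)\}$.

Every point is weakly efficient for $F_0$. Given $s\neq0$, choose $n\geq\|s\|$ with $s(v_n)\geq\|s\|/2$, and put $t:=n/\|s\|\geq1$. Then
$$8n\,ts(v_n)-n^2\geq3n^2>\|ts\|^2.$$
The numbers $8k\,ts(v_k)-k^2$ tend to $-\infty$. Hence $p(ts)=ts(z)-k^2$ for some $k$, where $z:=8kv_k$. It follows that
$$f(z)-ts(z)\leq-p(ts)\leq f(x)-ts(x)\qquad(x\in E).$$
Since $f-ts=(f-s)+(t-1)(-s)$, no point improves strictly on $z$ in both criteria $f-s$ and $-s$. Thus $F$ is tilt-solvable. However, even the level set $\{x:F(x)\leq^l\{q\}\}$ contains $B_E$, which is not weakly compact.
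\end{example}

\section{Conclusions}
We have identified the families of values for which solvability of all linear perturbations of a set optimization problem forces weak compactness of its colevel sets. In a nonreflexive space, and under assumption $(S)$, they are exactly the admissible families that satisfy $(G)$ and $(W)$. For these families, the coercivity condition of \cite{FHS} is necessary for tilt-solvability. For every other admissible family, there is a tilt-solvable problem with a colevel set that is not relatively weakly compact. Assumption $(S)$ was used only to obtain (\ref{independent}), and we do not know whether it can be removed.

\end{document}
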